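# Convex M-Estimation for Robust Mean Estimation in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the mean of a contaminated distribution on $\mathbb R^d$ can be estimated at the optimal rate by minimizing the average of a convex loss. For distributions with bounded covariance and an $\varepsilon$-fraction of outliers, the optimal error is of order $\sqrt\varepsilon$ in every dimension. The known guarantees for convex M-estimators are worse by a power of $d$, while the known impossibility results cover only special families of estimators. We settle the question by adapting the convex calibration dimension, which was introduced for multiclass surrogate losses. We construct a smooth, strictly convex loss with $O(d^2)$ parameters that attains the optimal error, and show that every convex loss attaining it needs $\Omega(d^2)$ parameters, however its minimizer is decoded. More generally, error $\kappa\sqrt\varepsilon$ requires exactly $\Theta(d^2/\kappa^2)$ parameters, for $\kappa$ up to a small power of $d$. As an application, we obtain a convex M-estimator with sub-Gaussian deviations under only a covariance bound, together with a matching lower bound on the number of parameters for continuous estimators.

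**Keywords:** M-estimation, convex surrogates, robust mean estimation, heavy tails, convex calibration dimension.

## 1. Introduction

Minimizing an average of convex losses is among the oldest methods of robust estimation. On the real line, it gives optimal rates under both contamination and heavy tails (Huber, 1964; Catoni, 2012; Bhatt et al., 2022). In high dimensions, optimal rates have been reached by other means, including spectral filters, tournaments and sum-of-squares relaxations (Diakonikolas et al., 2017; Steinhardt et al., 2018; Kothari et al., 2018; Lugosi and Mendelson, 2019; Hopkins, 2020). The usual multivariate M-estimators, such as the geometric median, lose a power of the dimension. It has remained open whether this loss is a consequence of convex M-estimation itself, or only of the particular losses that have been tried.

In this paper, we show that the answer depends on the number of parameters. Our starting point is the work of Ramaswamy and Agarwal (2016) on multiclass surrogates. They allow a convex loss on a space of any dimension, followed by any decoding map, and ask for the smallest dimension in which consistency is possible. Their lower bound rests on the fact that a minimizer of a $D$-dimensional convex risk is certified by $D$ linear equations in the data distribution. We ask the same question with robustness in place of consistency.

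The smallest dimension turns out to be of order $d^2$. Thus a single convex risk minimization can be optimally robust, but it must fit quadratically many parameters in order to estimate $d$ of them.

### 1.1 Related Work

Negative results for multivariate M-estimators go back to Maronna (1976), who bounded the breakdown point of affine equivariant estimators of location and scatter. He and Simpson (1993) showed that the contamination bias of locally linear estimators grows with the dimension. Lai et al. (2016) and Diakonikolas et al. (2016) showed this for the geometric median. Closest to our question, Prasad et al. (2019) proved that convex losses of the form $\rho(|x-u|)$, with $u\in\mathbb R^d$, have bias of order at least $\varepsilon\sqrt d$ for small $\varepsilon$. These results do not decide whether a general convex loss with auxiliary parameters can attain error $O(\sqrt\varepsilon)$.

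On the positive side, Mathieu (2022) gives finite-sample bounds for radial losses. With only a covariance $\Sigma$ assumed, his bound at confidence $1-\delta$ has order $\sqrt{\operatorname{tr}\Sigma\,(\varepsilon+\log(1/\delta)/n)}$. With higher moments and no contamination, it is sub-Gaussian over a restricted range of $\delta$. Other optimization formulations have dimension-free guarantees, but use a sequence of semidefinite programs (Cheng et al., 2019), a non-convex objective over sample weights (Cheng et al., 2020), or a min-max objective (Gao et al., 2019).

The subgradient argument of Ramaswamy and Agarwal was isolated, and applied to continuous statistics, by Finocchiaro et al. (2021). Our hard distributions start from the hidden-direction mixtures used for statistical query lower bounds by Diakonikolas, Kane and Stewart (2017). Those bounds concern approximate expectations of bounded functions, whereas we must match expectations of arbitrary functions exactly. Other borrowed tools are credited where they appear.

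### 1.2 Contributions of this Paper

- A convex M-estimator with $O(d^2)$ parameters and error $O(\sqrt\varepsilon)$, simultaneously over a range of contamination levels (Theorem 8).
- A lower bound for every convex loss and decoder. It matches the construction up to constants, including the trade-off between error and number of parameters over a polynomial range (Theorems 11 and 12).
- Optimal finite-sample rates for the same estimator under heavy tails and adversarial corruption, and a quadratic lower bound for sub-Gaussian estimation (Theorems 14 and 15).

### 1.3 Organization

Section 2 gives definitions and examples. Section 3 gives a necessary and a sufficient condition for robustness, which Section 4 turns into bounds on the number of parameters. Section 5 treats finite samples and heavy tails, and Section 6 concludes. Short proofs follow their statements, and the two long proofs are in Section 7.

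## 2. Preliminaries, Examples, and Background

We fix notation (Section 2.1), define the estimators under study (Section 2.2), and describe the contamination model (Section 2.3).

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The restriction of $x\in\mathbb R^d$ to coordinates $B\subseteq[d]$ is $x_B$. The mean of a distribution $P$ is $\mu_P$, and $\mathcal P$ is the set of distributions on $\mathbb R^d$ with $\operatorname{Cov}(P)\preceq I$. A known bound $\sigma^2I$ reduces to this case by scaling. The standard Gaussian measure is $\gamma$, and $\|f\|_r$ is the norm in $L^r(\gamma)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences unless they carry a subscript.

### 2.2 Convex M-Estimators

**Definition 1 (Convex M-estimator).** A *convex M-estimator of dimension $D$* consists of a convex set $\mathcal C\subseteq\mathbb R^D$, a loss $\psi:\mathcal C\times\mathbb R^d\to\mathbb R$ that is convex in its first argument, and an arbitrary map $\operatorname{pred}:\mathcal C\to\mathbb R^d$. On a distribution $q$, which may be an empirical distribution, it returns $\operatorname{pred}(u)$ for some
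$$u\in U(q)=\operatorname*{argmin}_{u\in\mathcal C}\ \mathbf E_q\,\psi(u,X).$$

**Example 1 (Radial losses).** Taking $\psi(u,x)=\rho(|x-u|)$ and $\operatorname{pred}(u)=u$ gives the mean, the geometric median, and the multivariate Huber and Catoni estimators. Here $D=d$.

**Example 2 (Auxiliary parameters).** The loss $|Ax-a|-\log\det A$ is convex in $(A,a)$ for $A\succ0$. Decoding by $A^{-1}a$ gives a location estimator that also fits a scatter matrix.

**Example 3 (Averaged features).** For any $\phi:\mathbb R^d\to\mathbb R^D$, the loss $|u-\phi(x)|^2$ is minimized at $\mathbf E_q\phi$. Every function of $D$ fixed averages is therefore a convex M-estimator.

### 2.3 Contamination and Robustness

**Definition 2 (Robustness).** An estimator is *$(\varepsilon,r)$-robust* if the following holds for every $P\in\mathcal P$ and every distribution $Q$. For $q=(1-\varepsilon)P+\varepsilon Q$, the set $U(q)$ is non-empty, and $|\operatorname{pred}(u)-\mu_P|\le r$ for all $u\in U(q)$.

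No procedure of any kind achieves $r=o(\sqrt\varepsilon)$, even for $d=1$. Our lower bounds use only finitely supported $P$ and $Q$, so they need no integrability assumptions on $\psi$. Our upper bound holds for the following larger class of distributions $q$.

**Definition 3 (Regularity).** Let $[t]_\varepsilon$ denote the truncation of $t$ to $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. A distribution $q$ is *$\varepsilon$-regular around $\mu$* if, for all unit vectors $v$,
$$\mathbf E_q[\langle v,X-\mu\rangle]_\varepsilon^2\le16,\qquad \big|\mathbf E_q[\langle v,X-\mu\rangle]_\varepsilon\big|\le16\sqrt\varepsilon .$$

Since $|t-[t]_\varepsilon|\le\sqrt\varepsilon\,t^2$, every mixture in Definition 2 is $\varepsilon$-regular around $\mu_P$.

## 3. Conditions for Robustness

The necessary condition (Section 3.1) underlies our lower bounds, and the sufficient condition (Section 3.2) underlies our construction.

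### 3.1 Necessary Condition

The next lemma is the argument of Ramaswamy and Agarwal (2016), in the form for attained minima used by Finocchiaro et al. (2021).

**Lemma 4.** *Let $p$ have finite support $\mathcal X$, and let $u\in U(p)$ for a convex M-estimator of dimension $D$. There is a map $\phi:\mathcal X\to\mathbb R^D$ such that $u\in U(q)$ for every distribution $q$ on $\mathcal X$ with $\mathbf E_q\phi=\mathbf E_p\phi$.*

*Proof.* Extend each $\psi(\cdot,x)$ by $+\infty$ outside $\mathcal C$. These functions have a common domain, so the subdifferential of their weighted sum is the weighted sum of their subdifferentials (Rockafellar, 1970, Theorem 23.8). Hence there are subgradients $\phi(x)$ of $\psi(\cdot,x)$ at $u$ with $\mathbf E_p\phi=0$. If $\mathbf E_q\phi=0$, averaging the subgradient inequalities under $q$ shows that $u\in U(q)$. ∎

**Corollary 5.** *Suppose an $(\varepsilon,r)$-robust convex M-estimator of dimension $D$ exists. For every $p\in\mathcal P$ with finite support $\mathcal X$, there is a map $\phi:\mathcal X\to\mathbb R^D$ with the following property. If $q=(1-\varepsilon)P+\varepsilon Q$ is supported in $\mathcal X$, with $P\in\mathcal P$ and $\mathbf E_q\phi=\mathbf E_p\phi$, then $|\mu_P-\mu_p|\le2r$.*

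*Proof.* Since $p$ is a contamination of itself, there is some $u\in U(p)$. Apply Lemma 4. The point $\operatorname{pred}(u)$ is within $r$ of both means. ∎

The corollary also holds for any system of $D$ estimating equations $\mathbf E_q\Psi(u,X)=0$ that is solvable and all of whose solutions are accurate: take $\phi=\Psi(u,\cdot)$. Our lower bound therefore also covers stationary points of differentiable non-convex losses.

### 3.2 Sufficient Condition

Weights that remove little mass and leave a bounded second moment give an accurate weighted mean. This is the principle behind filtering (Diakonikolas et al., 2017; Steinhardt et al., 2018). We need the following version. Throughout, $\Delta=17$.

**Lemma 6.** *Let $q$ be $\varepsilon$-regular around $\mu$, with $\varepsilon\le1$. Let $B\subseteq[d]$ and $m\in\mathbb R^B$ satisfy $|m-\mu_B|\le\Delta$, and put $Y=X_B-m$. Suppose $w:\mathbb R^d\to[0,1]$ satisfies $\mathbf E_q(1-w)\le A\varepsilon$ and $\mathbf E_q\,wYY^\top\preceq AI$. Then*
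$$|m+\mathbf E_q\,wY-\mu_B|\le(16+3A+2\Delta^2+A\Delta)\sqrt\varepsilon .$$

*Proof.* The vector on the left equals $\mathbf E\,w(X-\mu)_B+(1-\mathbf Ew)(m-\mu_B)$. The second term has norm at most $A\Delta\varepsilon$. For the first, take a unit vector $v\in\mathbb R^B$ and let $Z=\langle v,(X-\mu)_B\rangle$. Then
$$|\mathbf E\,wZ|\le|\mathbf E[Z]_\varepsilon|+\varepsilon^{-1/2}\,\mathbf E(1-w)+\sqrt\varepsilon\,\mathbf E\,wZ^2 .$$
Finally, $\mathbf E\,wZ^2\le2A+2\Delta^2$. ∎

## 4. Convex Robustness Dimension

We now define the analogue of the convex calibration dimension and bound it from both sides.

**Definition 7 (Convex robustness dimension).** $\operatorname{CRdim}(d,\varepsilon,\kappa)$ is the least dimension of an $(\varepsilon,\kappa\sqrt\varepsilon)$-robust convex M-estimator on $\mathbb R^d$. It is $\infty$ if no such estimator exists.

### 4.1 Upper Bound on the Convex Robustness Dimension

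Given a good center, the weights in Lemma 6 can be found by optimizing over a positive semidefinite matrix, and they then yield a better center. This alternation appears in Cheng et al. (2019). Two changes turn it into one convex loss of the right size. First, we begin with single coordinates and double the block size at each step, so that the parameter counts form a geometric series. Second, we add the objectives of all steps with rapidly decreasing weights, so that the curvature of earlier steps absorbs the non-convex coupling to later ones.

Fix a block size $b=2^k$ and a number $\zeta\in(0,1/2]$, which will be the smallest contamination level covered. For $0\le\ell\le k$, let $\mathcal B_\ell$ be the partition of $[d]$ into consecutive blocks of length $2^\ell$, the last possibly shorter. The parameter $u$ consists of:

- a vector $\nu\in\mathbb R^d$;
- for each $\ell$ and $B\in\mathcal B_\ell$, a symmetric matrix $M^\ell_B\in\mathbb R^{B\times B}$ with $M^\ell_B\succeq0$ and $\operatorname{tr}M_B^\ell\le1$;
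- for each $\ell$, an offset $\theta^\ell\in[-\Delta,\Delta]^d$.

Set $\theta^{-1}=0$, $K=768+2\Delta^2$ and $\Lambda=2K+1$. For a data point $x$, write
$$y=x-\nu,\qquad Y^\ell_B=(y-\theta^{\ell-1})_B,\qquad w^\ell_B=\exp\!\big(-\zeta|y|^2/d-\langle Y^\ell_B,M^\ell_BY^\ell_B\rangle\big).$$
The two objectives at level $\ell$ are
$$F_{2\ell+1}=\sum_{B\in\mathcal B_\ell}\Big(\tfrac12\|M_B^\ell\|_F^2+\Lambda\operatorname{tr}M^\ell_B+w^\ell_B\Big),\qquad F_{2\ell+2}=\tfrac12|\theta^\ell-\theta^{\ell-1}|^2-\sum_{B\in\mathcal B_\ell}w^\ell_B\langle\theta^\ell_B,Y^\ell_B\rangle .$$
With $\rho(t)=\sqrt{1+t^2}$, the estimator is
$$\psi(u,x)=\sum_{i=1}^d\big(\rho(x_i-\nu_i)-\rho(x_i)\big)+\sum_{j=1}^{2k+2}\lambda^jF_j,\qquad \operatorname{pred}(u)=\nu+\theta^k. \tag{1}$$
It is translation equivariant. Level $\ell$ uses at most $2d\,2^\ell$ parameters, so the dimension is at most $4db$.

**Theorem 8.** *There are absolute constants $\varepsilon_0\in(0,1/2)$ and $C_1\ge1$, and a choice of $\lambda=\lambda(d,b,\zeta)>0$, for which the following hold.*

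*(a) The loss (1) is strictly convex in $u$ for every $x$, and its risk under any distribution $q$ has a unique minimizer $u$.*

*(b) If $q$ is $\varepsilon$-regular around $\mu$ for some $\varepsilon\in[\zeta,\varepsilon_0]$, then $|\operatorname{pred}(u)-\mu|\le C_1\sqrt{\varepsilon\lceil d/b\rceil}$.*

**Corollary 9.** *For $\varepsilon\le\varepsilon_0$ and $\kappa\ge C_1$, we have $\operatorname{CRdim}(d,\varepsilon,\kappa)\le4d+16C_1^2d^2/\kappa^2$.*

*Proof.* Take $\zeta=\varepsilon$, and let $b\ge1$ be the least power of two with $b\ge d/\lfloor\kappa^2/C_1^2\rfloor$. ∎

### 4.2 Lower Bound on the Convex Robustness Dimension

By Corollary 5, it suffices to find one distribution $p$ at which no small family of linear equations determines the mean of the inliers. The equations may be chosen with full knowledge of $p$.

**Theorem 10.** *There are absolute constants $c_0>0$ and $s_0\ge2$ such that the following holds. Let $s_0\le s\le d^{1/50}$ and $0<\varepsilon<1/2$. There is a distribution $p\in\mathcal P$ with finite support $\mathcal X$ such that, for every $\phi:\mathcal X\to\mathbb R^D$ with $D\le c_0d^2/s^2$, some $q=(1-\varepsilon)P+\varepsilon Q$ supported in $\mathcal X$ satisfies*

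*(a) $\mathbf E_q\phi=\mathbf E_p\phi$;*

*(b) $|\mu_P-\mu_p|\ge c_0s\sqrt\varepsilon$;*

*(c) $\operatorname{Cov}(P)\preceq\frac12I$ and $\mathbf E_q(X-\mu_P)(X-\mu_P)^\top\preceq\frac12s^2I$.*

In outline, we move the inliers and outliers of a Gaussian in opposite directions along a random vector $v$. This adds $s^2vv^\top$ to the covariance. We then subtract a matrix $s^2N$ that has the same effect on the quadratic part of $\phi$. The main point is that $N$ can be chosen with operator norm $O(D/d^2)$, so the subtraction is possible when $D\le cd^2/s^2$. The higher-degree parts of $\phi$ change very little, and a last small correction makes the match exact.

**Theorem 11.** *There is an absolute constant $c>0$ such that, for $0<\varepsilon<1/2$ and $1\le\kappa\le cd^{1/50}$,*
$$\operatorname{CRdim}(d,\varepsilon,\kappa)\ge c\,d^2/\kappa^2 .$$

*Proof.* Take $s=\max(s_0,3\kappa/c_0)$. If the dimension were at most $c_0d^2/s^2$, Theorem 10 would contradict Corollary 5. ∎

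### 4.3 Tightness of Bounds

The two bounds agree without logarithmic factors, uniformly in $\varepsilon$.

**Theorem 12.** *For $0<\varepsilon\le\varepsilon_0$ and $C_1\le\kappa\le cd^{1/50}$,*
$$\operatorname{CRdim}(d,\varepsilon,\kappa)=\Theta(d^2/\kappa^2),$$
*with absolute implied constants. In particular, $\Theta(d^2)$ parameters are necessary and sufficient for error $O(\sqrt\varepsilon)$.*

*Proof.* Combine Corollary 9 and Theorem 11. ∎

Every convex M-estimator with $d^{2-\Omega(1)}$ parameters therefore misses the optimal error by a factor $d^{\Omega(1)}$.

## 5. Applications to Heavy-Tailed Mean Estimation

We now pass to finite samples. The estimator (1) attains the optimal deviation bound (Section 5.1), and order $d^2$ parameters are needed for this even without contamination (Section 5.2).

### 5.1 A Sub-Gaussian Convex M-Estimator

The following is a standard truncation argument (compare Lugosi and Mendelson, 2021; Diakonikolas et al., 2020).

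**Lemma 13.** *Draw $n$ independent points from $P\in\mathcal P$, with covariance $\Sigma$, and let an adversary replace at most $\eta n$ of them. Put $\varepsilon=\eta+(\operatorname{tr}\Sigma+\log(2/\delta))/n$. With probability at least $1-\delta$, the resulting empirical distribution is $\varepsilon$-regular around $\mu_P$.*

*Proof.* Let $P_n$ be the empirical distribution before corruption. For $g:\mathbb R\to\mathbb R$, let
$$W=\sup_{|v|=1}(\mathbf E_{P_n}-\mathbf E_P)\,g(\langle v,X-\mu_P\rangle).$$
Symmetrization and contraction give $\mathbf EW\le2\operatorname{Lip}(g)\sqrt{\operatorname{tr}\Sigma/n}\le2\operatorname{Lip}(g)\sqrt\varepsilon$. Suppose the centered functions are bounded by $R$ and have variance at most $V$. Then the inequality of Bousquet (2002) gives, with probability at least $1-e^{-t}$,
$$W\le2\,\mathbf EW+\sqrt{2Vt/n}+4Rt/(3n).$$
Take $t=\log(2/\delta)\le\varepsilon n$. For $g=[\cdot]_\varepsilon$, we have $(\operatorname{Lip}(g),R,V)=(1,2\varepsilon^{-1/2},1)$, so $W\le9\sqrt\varepsilon$. This bound is two-sided because $g$ is odd. For $g=[\cdot]_\varepsilon^2$, we have $(2\varepsilon^{-1/2},\varepsilon^{-1},\varepsilon^{-1})$, so $W\le11$.

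The population expectations are at most $\sqrt\varepsilon$ and $1$ in absolute value, respectively. Corruption changes the averages by at most $2\sqrt\varepsilon$ and $1$. ∎

**Theorem 14.** *For every $d$, $n$ and $\sigma>0$, there is a convex M-estimator $\hat\mu$ of dimension at most $8d^2$ with the following property. Let $P$ have covariance $\Sigma\preceq\sigma^2I$, and let at most $\eta n$ of $n$ independent samples be replaced adversarially. If $\eta+(\sigma^{-2}\operatorname{tr}\Sigma+\log(2/\delta))/n\le\varepsilon_0$, then with probability at least $1-\delta$,*
$$|\hat\mu-\mu_P|\le C_1\left(\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sigma\sqrt{\frac{\log(2/\delta)}{n}}+\sigma\sqrt\eta\right).$$

*Proof.* Scale to $\sigma=1$. Use (1) with $\zeta=1/(2n)$ and $d\le b<2d$, and apply Lemma 13 and Theorem 8. ∎

For $\sigma^2=\|\Sigma\|$, this is the optimal rate among all estimators (see Lugosi and Mendelson, 2021). The loss does not depend on $\eta$, $\delta$ or $\operatorname{tr}\Sigma$. Compared with the finite-variance bound of Mathieu (2022), the last two terms have $\sigma$ in place of $\sqrt{\operatorname{tr}\Sigma}$.

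### 5.2 A Lower Bound Without Contamination

Empirical distributions need not satisfy the equations of Lemma 4 exactly, so we add a continuity assumption. Call an estimator *continuous* if, for every finite set $\mathcal X$, its output $\hat\mu(q)$ is uniquely defined and continuous on the distributions $q$ supported in $\mathcal X$. We fix the estimator and the ratio $\varepsilon=\log(1/\delta)/n$, and let $n$ grow. Sub-Gaussian performance then means error $O(\sqrt\varepsilon)$.

**Theorem 15.** *There is an absolute constant $c>0$ such that the following holds. Let $0<\varepsilon<1/2$ and $2\le\kappa\le cd^{1/60}$. Suppose a continuous convex M-estimator of dimension $D$ satisfies*
$$\Pr\big(|\hat\mu(P_n)-\mu_P|>\kappa\sqrt\varepsilon\big)\le e^{-\varepsilon n}$$
*for every finitely supported $P\in\mathcal P$ and all sufficiently large $n$. Then $D\ge cd^2/(\kappa^2\log\kappa)$.*

*Proof.* First, for finitely supported $P'\in\mathcal P$,
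$$\operatorname{KL}(q\,\|\,P')<\varepsilon\quad\Longrightarrow\quad|\hat\mu(q)-\mu_{P'}|\le\kappa\sqrt\varepsilon. \tag{2}$$
Otherwise the error exceeds $\kappa\sqrt\varepsilon$ on a neighborhood of $q$. By Sanov's theorem, that neighborhood has probability at least $e^{-n(\operatorname{KL}(q\|P')+o(1))}$, contrary to the hypothesis.

Let $s=C\kappa\sqrt{\log\kappa}$ and $\varepsilon'=\varepsilon/(4\log s)$, and suppose $D\le c_0d^2/s^2$. Theorem 10 at level $\varepsilon'$, together with Lemma 4, gives $p,P,Q,q$ with $\hat\mu(q)=\hat\mu(p)$. Put
$$P'=(1-s^{-2})P+s^{-2}q=(1-\varepsilon's^{-2})P+\varepsilon's^{-2}Q .$$
By part (c), the second moment of $P'$ about $\mu_P$ is at most $I$. Hence $P'\in\mathcal P$ and $\varepsilon's^{-2}|\mu_Q-\mu_P|^2\le1$, which gives $|\mu_{P'}-\mu_P|\le\sqrt{\varepsilon'}$. Comparing mixture weights gives $\operatorname{KL}(q\|P')\le\varepsilon'\log s^2<\varepsilon$.

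Applying (2) to $(q,P')$ and to $(p,p)$ now yields $(c_0s-1)\sqrt{\varepsilon'}\le2\kappa\sqrt\varepsilon$. This is false when $C$ is large enough. ∎

The estimator (1) is continuous, since its risk is strictly convex and coercive and its decoder is linear. With $d\le b<2d$ and $\zeta=\varepsilon\le\varepsilon_0/2$, it satisfies the hypothesis for a constant $\kappa$. So $\Theta(d^2)$ is again the exact order.

## 6. Conclusion

Convex M-estimation can attain the optimal rates for contaminated and heavy-tailed mean estimation, and it needs order $d^2$ parameters to do so. The lower bound depends only on the number of first-order optimality equations, so no change of loss or decoder avoids it.

Three limitations remain. The construction requires a known covariance bound and a contamination level below a small absolute constant. Its weights $\lambda^j$ span a wide range, so we make no claim that it is faster than filtering. Finally, the trade-off is determined only for $\kappa\le cd^{1/50}$. We have not optimized this exponent, and the behavior for larger $\kappa$ is open.

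## 7. Proofs

### 7.1 Proof of Theorem 8

**Convexity.** Write $u_0=\nu$, $u_{2\ell+1}=(M^\ell_B)_B$, $u_{2\ell+2}=\theta^\ell$, and $J=2k+2$. The function $F_j$ depends only on $u_0,\dots,u_j$. Moreover $\nabla^2_{jj}F_j\succeq I$, because $w_B^\ell$ is convex in $M_B^\ell$ and does not depend on $\theta^\ell$.

Let $\omega=(1+|y|^2)^{-3/2}$. All parameters other than $\nu$ range over compact sets. Every term of $F_j$ involving $y$, and each of its derivatives, is bounded by $e^{-\zeta|y|^2/d}$ times a polynomial in $|y|$. Hence there is $\Gamma=\Gamma(d,b,\zeta)\ge1$ such that, for all $u$ and $x$:

- $F_j$, its gradient and its Hessian have norm at most $\Gamma$;
- every Hessian block of $F_j$ involving $\nu$ has norm at most $\Gamma\omega$.

Choose $\sqrt\lambda=\zeta/(2\Gamma(J+1)^2)$. For a direction $(h_0,\dots,h_J)$, put $a_0=\sqrt\omega\,|h_0|$ and $a_j=\lambda^{j/2}|h_j|$ for $j\ge1$.

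Since $\rho''(y_i)\ge\omega$, the first sum in (1) and the blocks $\lambda^j\nabla^2_{jj}F_j$ contribute at least $\sum_ja_j^2$ to the Hessian form. Each remaining term is $\lambda^j\langle h_i,\nabla^2_{ii'}F_j\,h_{i'}\rangle$ with $i,i'\le j$ and $i+i'\le2j-1$. Its absolute value is at most $\Gamma\sqrt\lambda\,a_ia_{i'}$. These terms total at most
$$\Gamma\sqrt\lambda\,J(J+1)\sum_ja_j^2\le\tfrac12\sum_ja_j^2 .$$
Thus $\psi(\cdot,x)$ is strictly convex.

For fixed $u$, the loss is bounded in $x$, and its gradient is uniformly bounded. The risk is therefore finite and may be differentiated under the expectation. By dominated convergence, $\mathbf E(\rho(X_i-t)-\rho(X_i))/|t|\to1$ as $|t|\to\infty$, so the risk is coercive. This proves (a).

For (b), all quantities are evaluated at the minimizer. We will use that later stages perturb each gradient only slightly:
$$\big|\lambda^{-j}\nabla_j\mathbf E\psi-\nabla_j\mathbf EF_j\big|\le J\Gamma\lambda\le\zeta. \tag{3}$$
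This includes $j=0$, with $F_0$ the first sum in (1).

**The initial center.** Take $\varepsilon_0\le1/256$. Regularity gives $q(|X_i-\mu_i|>16)\le1/16$. If $|\nu_i-\mu_i|>17$, then
$$|\mathbf E\rho'(X_i-\nu_i)|\ge\tfrac{15}{16\sqrt2}-\tfrac1{16}>\tfrac12,$$
which contradicts (3). Hence $|\nu_i-\mu_i|\le\Delta$ for all $i$.

**Truncated quadratic forms.** Suppose $M\succeq0$, $\operatorname{tr}M\le1$ and $\langle m-\mu_B,M(m-\mu_B)\rangle\le\Delta^2$. We claim that
$$\mathbf E\min\big(\langle X_B-m,M(X_B-m)\rangle,\,1/\varepsilon\big)\le K. \tag{4}$$
We use randomized rounding, as do Depersin and Lecué (2022). Diagonalize $M=\sum_it_ie_ie_i^\top$, and let $v=\sum_i\pm\sqrt{t_i}\,e_i$ with independent uniform signs, so that $|v|\le1$. For fixed $z$, the variable $\langle v,z\rangle^2$ has mean $\langle z,Mz\rangle$ and second moment at most $3\langle z,Mz\rangle^2$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. Therefore
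$$\min(\langle z,Mz\rangle,1/\varepsilon)\le24\,\mathbf E_v\min(\langle v,z\rangle^2,1/\varepsilon).$$
For $z=(X-\mu)_B$, the expectation of the right side is at most $24\cdot16=384$. Recentering at $m$ gives the bound $2\cdot384+2\Delta^2=K$, proving (4).

**One level.** Fix $\ell$ and $B\in\mathcal B_\ell$. Put $m=(\nu+\theta^{\ell-1})_B$ and assume $|m-\mu_B|\le\Delta$. Drop the indices on $M,Y,w$, and set $t=\operatorname{tr}M$ and $S=\mathbf E\,wYY^\top$. Applying (4) to $M/(t+\varepsilon)$ gives
$$\langle S,M\rangle\le\mathbf E\min(\langle Y,MY\rangle,1)\le K(t+\varepsilon). \tag{5}$$

By (3), the gradient of the risk in $M$ is a positive multiple of $M+\Lambda I-S+E$, where $\|E\|_F\le1$. The direction $-M$ is feasible, so $(\Lambda-1)t\le\langle S,M\rangle$. Together with (5), this gives $t\le\varepsilon$.

In particular, the trace constraint is inactive and every direction $vv^\top$ is feasible. It follows that $S\preceq(\Lambda+2)I\preceq3KI$.

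Next apply (4) to all coordinates, with matrix $I/d$ and center $\nu$. Since $\zeta\le\varepsilon$, this and (5) give
$$\mathbf E(1-w)\le\mathbf E\min(\zeta|y|^2/d,1)+\mathbf E\min(\langle Y,MY\rangle,1)\le3K\varepsilon .$$
Thus Lemma 6 applies with $A=3K$.

By (3), $\theta^\ell_B$ is the Euclidean projection of $\theta_B^{\ell-1}+\mathbf E\,wY+e$ onto $[-\Delta,\Delta]^B$, for some $|e|\le\zeta$. This cube contains $(\mu-\nu)_B$, so projection cannot increase the distance to that point. We obtain
$$|(\nu+\theta^\ell-\mu)_B|\le|m+\mathbf E\,wY-\mu_B|+\zeta\le C_1\sqrt\varepsilon \tag{6}$$
for an absolute constant $C_1$.

**Induction.** Reduce $\varepsilon_0$ so that $C_1\sqrt{2\varepsilon_0}\le\Delta$. The assumption $|m-\mu_B|\le\Delta$ holds at level $0$, where the blocks are single coordinates. Every later block is a union of at most two blocks of the preceding level, so (6) supplies the assumption at the next level. Summing the squares of (6) over $\mathcal B_k$ proves (b). ∎

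### 7.2 Proof of Theorem 10

We use three lemmas. The first two construct the covariance correction $N$, and the third proves a Gaussian version of the theorem.

The first lemma is a matrix change of density, in the spirit of Lewis (1978). Controlling a sum of matrix squares in order to apply sharp matrix concentration follows Bansal et al. (2023).

**Lemma 16.** *Let $\mathcal S$ be a space of symmetric $d\times d$ matrices of dimension at most $D$, where $D\ge1$. There are a matrix $0\preceq T\preceq I$ with $\operatorname{rank}(I-T)\le d/2$, and symmetric matrices $B_1,\dots,B_D$, such that*

*(a) the Gram matrix $(\langle B_i,B_j\rangle)_{ij}$ is at most $I$, and $\sum_iB_i^2\preceq(2D/d)I$;*

*(b) the map $\Pi(X)=\sum_i\langle B_i,X\rangle B_i$ satisfies $\langle TAT,X-\Pi(X)\rangle=0$ for all $A\in\mathcal S$ and all $X$.*

*In particular, $\Pi$ is a self-adjoint contraction in the Frobenius norm.*

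*Proof.* Let $A_1,\dots,A_D$ span $\mathcal S$, and set $G(Y)_{ij}=\operatorname{tr}(A_iYA_jY)$. For $\eta>0$, maximize
$$\frac{4D}{d}\log\det Y-\log\det(G(Y)+\eta I)\qquad\text{over }0\prec Y\preceq I .$$
Since $G(Y)\succeq0$, the objective tends to $-\infty$ as $\det Y\to0$, so a maximizer $Y$ exists. Put
$$T=Y^{1/2},\qquad W=(G+\eta I)^{-1},\qquad B_i=\sum_j(W^{1/2})_{ij}\,TA_jT .$$
The Gram matrix of the $B_i$ is $W^{1/2}GW^{1/2}\preceq I$. In particular, $\operatorname{tr}\sum_iB_i^2\le D$.

The gradient of the objective is $\Xi=(4D/d)Y^{-1}-2\sum_{ij}W_{ij}A_iYA_j$. Optimality gives $\Xi\succeq0$ and $\Xi(I-Y)=0$. Hence
$$\Xi=T\Xi T=(4D/d)I-2\sum_iB_i^2 .$$
So $\sum_iB_i^2\preceq(2D/d)I$, with equality on the range of $I-T$. The trace bound then gives $\operatorname{rank}(I-T)\le d/2$.

Define $\mathcal AX=(\langle TA_jT,X\rangle)_j$, so that $\mathcal A\mathcal A^*=G$. Then $\mathcal A(X-\Pi X)=\eta W\mathcal AX$, and
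$$\|\eta W\mathcal A\|\le\sup_{t\ge0}\frac{\eta\sqrt t}{t+\eta}=\frac{\sqrt\eta}2 .$$
Let $\eta\to0$ along a sequence for which $T$ and the $B_i$ converge. The limit satisfies (b), and retains (a) and the rank bound. ∎

**A matrix concentration inequality.** Let $Z=\sum_kg_kZ_k$, where the $g_k$ are independent standard Gaussians and the $Z_k$ are real matrices with both dimensions at most $m\ge2$. Define
$$\sigma(Z)^2=\max\big(\|\mathbf EZ^\top Z\|,\|\mathbf EZZ^\top\|\big),\qquad \mathsf v(Z)=\sup_{|h|=1}\Big\|\sum_kh_kZ_k\Big\|_F .$$
Bandeira et al. (2023, Corollary 2.2, Lemma 2.5 and Remark 2.6) prove that
$$\mathbf E\|Z\|\le C\big(\sigma(Z)+\mathsf v(Z)\log^{3/2}m\big). \tag{7}$$
We apply this twice after decoupling, a method developed in general by Bandeira et al. (2025).

**Lemma 17.** *For $\Pi$ as in Lemma 16 and $z\sim\mathcal N(0,I/d)$, with $d\ge2$,*
$$\mathbf E\|\Pi(zz^\top)\|\le C\big(D/d^2+d^{-1/2}\log^{3/2}d\big).$$

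*Proof.* Let $t=2D/d$, and let $g,h$ be independent standard Gaussian vectors. We have $\|\Pi(I)\|\le\|I\|_F=\sqrt d$. Jensen's inequality, followed by the rotation $(g,h)\mapsto(g+h,g-h)/\sqrt2$, gives
$$\mathbf E\|\Pi(gg^\top)\|\le\sqrt d+\mathbf E\|\Pi(gg^\top-hh^\top)\|=\sqrt d+2\,\mathbf E\|\Pi(gh^\top)\| .$$

Condition on $h$. The Gaussian matrix $\Pi(gh^\top)$ has $\mathsf v\le|h|$, because $\Pi$ is a contraction. Its coefficients are symmetric, and stacking them shows that $\sigma=\|Z(h)\|$, where
$$Z(h)=\sum_i(B_ih)\otimes B_i\in\mathbb R^{d^2\times d}.$$

Now $Z(h)$ is itself a Gaussian matrix. Since the Gram matrix of the $B_i$ is at most $I$,
$$\mathbf EZ^\top Z=\sum_{ij}\langle B_i,B_j\rangle B_iB_j\preceq tI,\qquad \|Z(h)\|_F^2\le\sum_i|B_ih|^2\le t|h|^2 .$$
Also $\mathbf EZZ^\top=(\sum_iB_i\otimes B_i)^2$. This has norm at most $t^2$, because $\pm2B_i\otimes B_i\preceq B_i^2\otimes I+I\otimes B_i^2$.

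Thus (7) gives $\mathbf E\|Z(h)\|\le C(t+\sqrt t\log^{3/2}d)\le C(t+\log^3d)$. Applying (7) conditionally on $h$ then gives $\mathbf E\|\Pi(gh^\top)\|\le C(t+\sqrt d\log^{3/2}d)$. Divide by $d$. ∎

**Hermite expansions.** For $f\in L^2(\gamma)$, let $f_j$ be its Hermite component of degree $j$. We use two standard facts. First, if
$$\int f(x)\,e^{\langle t,x\rangle-|t|^2/2}\,d\gamma(x)=\sum_j\langle \mathsf C_j,t^{\otimes j}\rangle$$
with symmetric tensors $\mathsf C_j$, then $f_j$ depends linearly on $\mathsf C_j$, and $\|f_j\|_2=\sqrt{j!}\,\|\mathsf C_j\|_F$. Second, hypercontractivity (Nelson, 1973) states that $\sum_jr^j\|f_j\|_2^2\le\|f\|_{1+r}^2$ for $0<r\le1$.

**Lemma 18.** *There are absolute constants $c_1\in(0,1)$ and $s_0$ such that the following holds. Let $s_0\le s\le d^{1/50}$ and $s^{-2}\le\alpha\le1/4$. Let $V$ be a space of bounded measurable functions that contains the constants and has dimension at most $c_1d^2/s^2$. There are probability measures $\tilde q$ and $\tilde P$ such that*

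*(a) $\mathbf E_{\tilde q}\,g=\mathbf E_\gamma\,g$ for all $g\in V$, and $\tilde q\ge(1-2\alpha)\tilde P$;*

*(b) $\operatorname{Cov}(\tilde P)\preceq2I$ and $s\sqrt\alpha/4\le|\mu_{\tilde P}|\le3s\sqrt\alpha$;*

*(c) $\mathbf E_{\tilde q}XX^\top\preceq5s^2I$ and $\|d\tilde q/d\gamma\|_2\le e^{144s^4}+2$.*

*Proof.* We choose $c_1$ small and then $s_0$ large. Since $d\ge s_0^{50}$, we may assume that $d$ exceeds any absolute constant. Put $D=\lfloor c_1d^2/s^2\rfloor$ and $\tau=d^{-0.06}$. As $\alpha\ge d^{-0.04}$, we have $\tau\le\alpha/4$.

*Step 1: Remove the region where $V$ is large.* By Auerbach's lemma, $V$ has a basis $(e_i)$ with $\|e_i\|_1=1$ in which all coefficients of any $g\in V$ are bounded by $\|g\|_1$. Let $\Omega=\{\sum_i|e_i|\le d^3\}$. Markov's inequality gives $\gamma(\Omega^c)\le1/d$. Set $H=\{g\mathbf 1_\Omega:g\in V\}$.

If $\|g\|_1\le1$, then $f=g\mathbf 1_\Omega$ has $\|f\|_1\le1$ and $\|f\|_\infty\le d^3$. With $r=1/(3\log d)$, this gives $\|f\|_{1+r}\le e$. Therefore
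$$\|f\|_2\le d^{3/2},\qquad\|f_j\|_2\le e\,(3\log d)^{j/2}. \tag{8}$$

*Step 2: Match degrees one and two.* Each $f\in H$ has $f_2(x)=\langle A,xx^\top-I\rangle$ for a symmetric matrix $A$. Apply Lemma 16 to the space $\mathcal S$ of these matrices. Draw $z\sim\mathcal N(0,I/d)$ and put
$$v=Tz,\qquad N=T\,\Pi(zz^\top)\,T .$$
Let $\mathcal E$ be the event that $|z|\le2$, $|v|\ge1/2$ and $s^2\|N\|\le1/8$. The first two conditions hold with probability tending to one, since $T$ is the identity on a subspace of dimension at least $d/2$. By Lemma 17,
$$s^2\,\mathbf E\|N\|\le Cc_1+Cd^{-0.46}\log^{3/2}d .$$
Hence $\Pr(\mathcal E)\ge3/4$.

Let $a=s\sqrt{\alpha/(1-\alpha)}$. Let $\xi$ equal $a$ with probability $1-\alpha$, and $-a(1-\alpha)/\alpha$ otherwise. Then $\mathbf E\xi=0$, $\mathbf E\xi^2=s^2$ and $|\xi|\le s^2$. On $\mathcal E$, let $L$ be the density with respect to $\gamma$ of the mixture
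$$\mathbf E_\xi\ \mathcal N(\xi v,\ I-s^2N).$$
This mixture has mean zero and second moment $I+s^2(vv^\top-N)$. Thus $L_0=1$ and $L_1=0$. By Lemma 16(b), for every $f\in H$,
$$\langle L_2,f_2\rangle=s^2\langle A,vv^\top-N\rangle=0 .$$

*Step 3: Bound the highest degrees.* The Hermite generating function of $L$ is $\mathbf E_\xi\exp(\xi\langle v,t\rangle-s^2\langle t,Nt\rangle/2)$. Its coefficients are
$$\mathsf C_j=\sum_{i\le j/2}\frac{\mathbf E[\xi^{j-2i}]\,(-s^2/2)^i}{(j-2i)!\,i!}\ \operatorname{Sym}\big(v^{\otimes(j-2i)}\otimes N^{\otimes i}\big). \tag{9}$$
Let $L^*$ be the density obtained by replacing $(v,N)$ with $(2v,4N)$. By (9), $L_j^*=2^jL_j$.

On $\mathcal E$, each component of $L^*$ has the form $\mathcal N(m,I-M)$ with $|m|\le4s^2$, $\|M\|\le1/2$ and $\|M\|_F\le16s^2$. The squared $L^2(\gamma)$ norm of its density is
$$\det(I-M^2)^{-1/2}\exp\langle m,(I+M)^{-1}m\rangle\le\exp(\|M\|_F^2+2|m|^2)\le e^{288s^4}.$$
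So $\|L\|_2\le\|L^*\|_2\le e^{144s^4}$. Taking $J=\lceil C(s^4+\log d)\rceil$ with $C$ large enough, we get
$$d^{3/2}\Big\|\sum_{j>J}L_j\Big\|_2\le d^{3/2}\,2^{-J}e^{144s^4}\le\tau/2. \tag{10}$$

*Step 4: Bound degrees $3$ to $J$.* The maps $z\mapsto v$ and $zz^\top\mapsto N$ are linear contractions. So each tensor in (9) is the image of $z^{\otimes j}$ under a fixed linear contraction. Also,
$$\sum_{i\le j/2}\frac{j!}{(j-2i)!\,i!\,2^i}=\sum_{i\le j/2}\binom j{2i}(2i-1)!!\le2^j\sqrt{j!}.$$
Therefore $L_j=R_jz^{\otimes j}$ on $\mathcal E$, where $R_j$ is a non-random linear map of norm at most $(2s^2)^j$.

Let $\operatorname{pr}_j$ be the orthogonal projection onto $\{f_j:f\in H\}$. The operator $R_j^*\operatorname{pr}_jR_j$ has rank at most $D\le d^2$, and hence Frobenius norm at most $d(2s^2)^{2j}$. For an independent copy $z'$ of $z$ and $2j\le d$,
$$\big\|\mathbf E\,z^{\otimes j}(z^{\otimes j})^\top\big\|_F^2=\mathbf E\langle z,z'\rangle^{2j}=\frac{(2j-1)!!\prod_{i=0}^{j-1}(d+2i)}{d^{2j}}\le\Big(\frac{4j}d\Big)^j .$$
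The Cauchy–Schwarz inequality now gives
$$\mathbf E\|\operatorname{pr}_jR_jz^{\otimes j}\|_2\le\sqrt d\,(2s^2)^j(4j/d)^{j/4}.$$

Since $s\le d^{1/50}$, we have $2s^2\sqrt{3\log d}\,(4J/d)^{1/4}\le Cd^{-0.19}\sqrt{\log d}$. Summing a geometric series,
$$\mathbf E\sum_{j=3}^Je\,(3\log d)^{j/2}\,\|\operatorname{pr}_jR_jz^{\otimes j}\|_2\le Cd^{-0.07}\log^{3/2}d\le\tau/8 .$$
By Markov's inequality, we can fix an outcome $z$ in $\mathcal E$ for which the sum is at most $\tau/2$. Combining this with (8), (10) and Step 2 gives
$$\Big|\int_\Omega(L-1)\,g\,d\gamma\Big|\le\tau\|g\|_1\qquad\text{for all }g\in V. \tag{11}$$

*Step 5: Make the match exact.* By (11) and the Hahn–Banach theorem, there is a function $h$ with $\|h\|_\infty\le\tau$ and $\int hg\,d\gamma=\int_\Omega(L-1)g\,d\gamma$ for all $g\in V$. Define
$$\frac{d\tilde q}{d\gamma}=1+(1-\tau)\big((L-1)\mathbf 1_\Omega-h\big).$$
This function lies between $(1-\tau)L\mathbf 1_\Omega$ and $L+2$. Every $g\in V$, including $g=1$, has the same integral under $\tilde q$ as under $\gamma$. So $\tilde q$ is a probability measure, and the upper bound $L+2$ gives (c).

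Let $P_0=\mathcal N(av,I-s^2N)$, and let $\tilde P$ be $P_0$ conditioned on $\Omega$. Taking $g=1$ in (11) gives $\int_{\Omega^c}L\,d\gamma\le\tau+1/d\le2\tau$. Since $L\,d\gamma\ge(1-\alpha)\,dP_0$, it follows that $P_0(\Omega^c)\le3\tau$. Therefore
$$\tilde q\ge(1-\tau)(1-\alpha)(1-3\tau)\tilde P\ge(1-2\alpha)\tilde P,$$
which completes (a).

Finally, $\operatorname{Cov}(P_0)\preceq\frac98I$. This gives $\operatorname{Cov}(\tilde P)\preceq2I$ and, by Cauchy–Schwarz, $|\mu_{\tilde P}-av|\le3\sqrt\tau\le2\sqrt\alpha$. Since $s\sqrt\alpha/2\le|av|\le2.4\,s\sqrt\alpha$, part (b) follows. ∎

*Proof of Theorem 10.* It remains to pass to a finite support and to arbitrary $\varepsilon$. Put
$$\beta=\min(1,\varepsilon s^2/2),\qquad\alpha=\frac{\varepsilon}{2\beta}=\max(\varepsilon/2,\,s^{-2}).$$

Choose a measurable map $\pi:\mathbb R^d\to\mathbb R^d$ with finite range that is close to the identity in $L^4(\gamma)$. By Cauchy–Schwarz, we can choose it so that
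$$\mathbf E|\pi(X)-X|^2\le\alpha \tag{12}$$
under every distribution whose density has $L^2(\gamma)$ norm at most $2(e^{144s^4}+2)$. For a distribution $R$, let $R^\sharp$ be the law of $\pi(X)/(10\sqrt\beta)$ with $X\sim R$. Define
$$p=(1-\beta)\delta_0+\beta\gamma^\sharp .$$
This distribution does not depend on $\phi$. By (12), $p\in\mathcal P$ and $|\mu_p|\le\sqrt{\alpha\beta}/10$.

Given $\phi$, let $V$ be spanned by $1$ and the coordinates of $\phi(\pi(\cdot)/(10\sqrt\beta))$, which are defined $\gamma$-almost everywhere. For $c_0\le c_1/2$, Lemma 18 provides $\tilde q$ and $\tilde P$, and (12) holds under both. Set
$$q=(1-\beta)\delta_0+\beta\tilde q^\sharp,\qquad P=\frac{(1-\beta)\delta_0+\beta(1-2\alpha)\tilde P^\sharp}{1-\varepsilon}.$$
Since $2\alpha\beta=\varepsilon$, the measure $P$ is a probability distribution. Also $q\ge(1-\varepsilon)P$, so $q=(1-\varepsilon)P+\varepsilon Q$ for some distribution $Q$. All three are supported in the support of $p$. Part (a) follows from Lemma 18(a).

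Let $m$ be the mean of $\pi(X)$ under $\tilde P$. By (12) and Lemma 18(b),
$$(s/4-1)\sqrt\alpha\le|m|\le4s\sqrt\alpha,\qquad\operatorname{Cov}_{\tilde P}(\pi(X))\preceq5I .$$
We have $\mu_P=\frac{1-2\alpha}{1-\varepsilon}\cdot\frac{\sqrt\beta}{10}\,m$, and the first factor lies in $[1/2,1]$. Hence
$$|\mu_P-\mu_p|\ge\frac{s/8-3/2}{10}\sqrt{\varepsilon/2},$$
which gives (b) for $s_0$ large and $c_0$ small.

For (c), consider two cases. If $\beta=1$, then $P=\tilde P^\sharp$ has covariance at most $0.05\,I$. If $\beta<1$, then $\alpha=s^{-2}$ and $|m|\le4$, so the second moment of $P$ is at most $0.21\,I$. In both cases $\operatorname{Cov}(P)\preceq\frac12I$.

Lastly, (12) and Lemma 18(c) give $\mathbf E_qXX^\top\preceq0.11\,s^2I$, and we have $|\mu_P|\le0.2\,s$. The second moment of $q$ about $\mu_P$ is therefore at most $0.3\,s^2I$. ∎
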